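\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{url}
\usepackage{hyperref}
\usepackage{microtype}

\newcommand{\T}{\mathcal T}
\newcommand{\Win}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Hex}{H_{\mathrm{ex}}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\wit}{\mathrm{wit}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{A Local Safety Rule for Open Quorum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Possibility Results for Stellar-Type Trust Networks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\sloppy
Open quorum systems such as Stellar leave it to each node to keep the network safe. Safety is a global property and is coNP-hard to verify, which has been taken as a reason why such systems must centralise. We show that, when trust is mutual and weighted, they need not. We give a rule that a node checks by one exchange with each node it trusts and one eigenvalue test. If the honest nodes obey it, each connected component of honest nodes is a quorum that cannot be forked, however many Byzantine nodes exist. This requires that each honest node places at most $1/3-\eps$ of its trust in Byzantine nodes, and that each trust relation between honest nodes has a small fixed share of honest witnesses. Where these assumptions fail, we bound the damage in proportion to the failure. We then construct, for every $n$, a network of $n$ nodes that obeys the rule, has trust sets of constant size and gives all nodes nearly equal influence. Any coalition of up to nearly $n/3$ nodes leaves almost all other nodes intact, and the constant $1/3$ is optimal. Under an explicit schedule, each arrival or departure changes the trust choices of a constant number of nodes. The constants are very large, so the results concern what is possible in principle.
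\end{abstract}

\begin{keywords}
Decentralisation, Quorum systems, Trust networks, Stellar, Local verification, High-dimensional expanders
\end{keywords}

\section{Introduction}

The Stellar white paper \cite{mazieres} proposes consensus without a membership list. Each node names the sets of peers whose agreement convinces it, and quora emerge from these choices. The same paper makes each node responsible for not breaking the intersection of quora. It gives no general method by which a node that sees only its own surroundings could do so.

\subsubsection{Context: who keeps the quora intersecting?}
Bracciali, Grossi and de Haan \cite{bgh} asked how far consensus based on trust networks can be decentralised, and their answer was largely negative. In systems like Ripple, safety forces all trust sets to overlap heavily. In systems like Stellar, it is coNP-complete to decide whether quora intersect, and even whether one change by one node preserves their intersection. They argued that this limits the autonomous construction of large trust networks. Practice points the same way: the Stellar network has relied on a small core of validators \cite{kim,florian}.

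\subsubsection{Research question}
Nodes do not have to recognise every safe network. A sufficient condition would serve them, provided it is easy to check and does not itself force centralisation or close the membership. We therefore ask:
\begin{center}
{\em Can nodes that see only their own trustees keep an open network safe,\\ with no node or small group in a dominant position?}
\end{center}
There are three obstacles. Quorum intersection is not a local property. The trustees that a node consults may lie. And a condition rigid enough to give global guarantees may leave no way to add a node without rebuilding the network. We overcome all three.

\subsubsection{Related work}
Analyses of Stellar assume quorum intersection \cite{mazieres,gotsman,schett}. A recent account \cite{symmetry} notes that nodes that know only their own trust choices cannot verify it, and that it is commonly just assumed. Its hardness was shown in \cite{lachowski,bgh}. The exact tests of \cite{gaul,florian} and the sufficient test of \cite{sybilquorum} take the whole network as input, and \cite{chitra} studies slices sampled at random from the set of all nodes. Florian et al.\ \cite{florian} study the top tier, the union of the minimal quora, and prove that it cannot change safely without the cooperation of its members.

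Fault tolerance for almost all nodes of a \emph{given} sparse network goes back to \cite{dppu,upfal}, and our pruning arguments follow Upfal. High-dimensional expanders have been used for this purpose in \cite{bmv}. That expansion of neighbourhoods implies expansion of a connected complex is Oppenheim's trickling-down theorem \cite{oppenheim}, which builds on Garland \cite{garland} and \.Zuk \cite{zuk}. Our rule is the hypothesis of that theorem, turned into a duty of each node. The theorem needs every node to comply, and fails if two do not \cite{dinurmeshulam}. Kun \cite{kun} showed that graphs that look like the Cayley graph of a Kazhdan group around all but a vanishing fraction of vertices are close to disjoint unions of expanders. We borrow his device of smoothing and rounding a sparse cut, but must cope with a third of every neighbourhood being faulty.

Bounded-degree complexes with strongly expanding neighbourhoods are known \cite{lsv,ko,kms}. They come in special sizes, with no means of adding one vertex. The product construction of \cite{lmy} does not expand enough for trickling down, and local lifts \cite{lifts} increase vertex degrees. Expander \emph{graphs} can be grown one vertex at a time \cite{naorwieder,dex,dsv}. We know of no earlier way to do this for bounded-degree complexes with arbitrarily good local expansion. Our construction uses the unitriangular groups of \cite{ko,kms} and a Heisenberg-group estimate as in \cite{ershov}. It lets these groups act affinely, as in Margulis' expanders \cite{margulis}, on one space viewed at ever finer resolution, as in \cite{naorwieder}.

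\subsubsection{Paper contribution and outline}
We work with Stellar's notion of safety, and with trust that is mutual and weighted. Our contributions are:
\begin{itemize}
\item a local rule that is sound against Byzantine nodes (Theorem~\ref{th:sound}). The rule does not refer to the size of the network or to any distinguished node. Suppose each honest node gives at most $1/3-\eps$ of its trust to Byzantine nodes, and each trust relation between honest nodes has a fixed positive share of honest witnesses. Then every connected component of honest nodes is intact (Corollary~\ref{cor:exact}). Without these assumptions, the theorem bounds the weight of the nodes that are lost.

\item decentralised networks of every size that obey the rule and remain open (Theorem~\ref{th:open}). Trust sets have constant size, and influence, measured by voting weight, is $(1\pm\eps)/n$. A coalition $B$ of at most $(1/3-2\eps)n$ nodes harms at most $\eps|B|$ others. Given a numbering of the nodes, an arrival or departure affects a constant number of them. With random addresses, faults fixed in advance and trust sets of size $O(\log n)$, a rough estimate of $n$ replaces the numbering (Theorem~\ref{th:random}).

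\item two simple limits. The fraction $1/3$ cannot be improved in any trust network (Proposition~\ref{prop:third}). No identity-blind local rule can certify fault-tolerant networks that are locally tree-like (Proposition~\ref{prop:cycles}), so ordinary expanders do not answer our question.
\end{itemize}
Section~\ref{sec:prelim} introduces the model and the rule. Section~\ref{sec:sound} shows that the rule is sound, and Section~\ref{sec:open} constructs the networks. Section~\ref{sec:concl} concludes. Proofs are in the Appendix, and rely on no result of the papers above.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Trust Networks and Safety}

We use the vetoed Byzantine trust networks of \cite{bgh}, which are the federated Byzantine agreement systems of \cite{mazieres}.

\begin{definition}
A {\em Byzantine trust network} (BTN) has a finite set $N$ of $n$ nodes, divided into honest nodes $H$ and Byzantine nodes $B$. Each $i\in H$ has a {\em trust set} $T_i\subseteq N$ of {\em trustees} and an upward closed family $\Win_i\subseteq 2^N$ of {\em winning coalitions}. All of them contain $i$, and whether a set $C\ni i$ wins depends only on $C\cap T_i$. A {\em quorum} is a non-empty set $Q$ such that $Q\in\Win_i$ for all $i\in Q\cap H$.
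\end{definition}

\begin{definition}[\cite{mazieres}]
\label{def:intact}
A set $J\subseteq H$ is {\em intact} if it is a quorum, and there are no disjoint non-empty $S_1,S_2\subseteq J$ such that $S_a\cup(N\setminus J)\in\Win_i$ for $a=1,2$ and all $i\in S_a$.
\end{definition}

An intact set needs no help from outside, and any two quora that meet it intersect inside it, whatever the other nodes do. Intactness depends only on the winning coalitions of the members of $J$. It is the hypothesis under which the Stellar protocol is analysed \cite{mazieres,schett}. If $H$ is intact, then any two quora that contain honest nodes share an honest node, and the BTN is {\em weakly safe} in the terminology of \cite{bgh}.

\begin{remark}
The stronger, Ripple-type safety of \cite{bgh} requires any two trust sets of honest nodes to meet. If these have size at most $D$, some node is then trusted by $|H|/D$ honest nodes. Networks in which every node trusts, and is trusted by, few nodes are thus possible only under Stellar's notion.
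\end{remark}

\subsection{Declarations and the Triad Rule}

Our nodes state not only whom they trust, but also which common trustees stand behind each relation.

\begin{definition}
A {\em declaration} of node $i$ is a non-zero symmetric matrix $(w_{ijl})_{j,l\in N}$ with non-negative entries. It determines
\[
w_{ij}=\sum_l w_{ijl},\qquad d_i=\sum_j w_{ij},\qquad T_i=\set{j\mid w_{ij}>0}.
\]
A set $C$ is winning for $i$ if $i\in C$ and $\sum_{j\in C}w_{ij}\ge\frac23 d_i$.
\end{definition}

So $i$ holds a weighted vote with quota $2/3$, and $w_{ijl}$ is the part of its trust in $j$ that is {\em witnessed} by $l$. The indices need not be distinct. The matrix vanishes outside $T_i\times T_i$, so $i$ need not know $N$. We write $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$ and $d(S)=\sum_{i\in S}d_i$, and extend other node weights to sets in the same way.

The matrix $M_i=(w_{ijl}/w_{ij})_{j,l\in T_i}$ is stochastic, and reversible with respect to the weights $w_{ij}$. It describes a walk among the trustees of $i$ that moves from a trustee to one of its witnesses.

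\begin{definition}[Triad rule]
Node $i$ {\em complies} with the triad rule with parameter $\lambda$ if:
\begin{enumerate}[(R1)]
\item every $j\in T_i$ confirms to $i$ that $w_{jil}=w_{ijl}$ for all $l$;
\item all eigenvalues of $M_i$, apart from one copy of $1$, lie in $[-\lambda,\lambda]$.
\end{enumerate}
\end{definition}

Informally, (R2) says that the trustees of $i$ do not fall into camps. Checking the rule takes one exchange with each trustee and $O(|T_i|^3)$ arithmetic operations, since (R2) says that two explicit matrices are positive semidefinite. Byzantine nodes may confirm anything to anyone, and need not have a declaration at all. The only consequence of (R1) that we use is
\begin{equation}
w_{ijl}=w_{jil}\qquad\text{for all } i,j\in H \text{ and } l\in N. \label{eq:recip}
\end{equation}
In particular, trust among honest nodes is mutual. Connectivity always refers to the graph with edges $ij$ for $w_{ij}>0$. A node that does not comply is counted as Byzantine.

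\begin{example}
\label{ex:complete}
If $w_{ijl}=1$ for all $i,j,l$, then each $M_i$ has rank one and all nodes comply with $\lambda=0$. This is the classical closed system whose quora are the sets of at least $2n/3$ nodes.
\end{example}

Throughout, we fix a margin $\eps\in(0,1/6)$ and a witness share $\gamma\in(0,1/3]$, both as small as desired, and we set
\[
\lambda=\gamma\eps^2/100,\qquad \sigma=\eps^2/4 .
\]

\section{Local Checks and Global Safety}
\label{sec:sound}

This section first shows what compliance guarantees when Byzantine nodes are present from the start. It then bounds the power of coalitions in a network where all nodes have complied, and closes with two limits.

\subsection{Compliance Implies Safety}

Assume that all honest nodes comply. Nothing is assumed about the number of Byzantine nodes. We only keep account of misplaced trust, which is of two kinds.

\begin{definition}
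An honest node $i$ is {\em overexposed} if $w(i,B)>(\frac13-\eps)d_i$. The set of such nodes is $\Hex$. An ordered pair $(i,j)$ of distinct honest nodes is {\em unwitnessed} if $\sum_{l\in H}w_{ijl}<\gamma w_{ij}$. The sum of $w_{ij}$ over all unwitnessed pairs is $\Delta$.
\end{definition}

For $I\subseteq H$, $i\in I$ and $S\subseteq I$ put
\[
v_i=w(i,I),\qquad \cut_I(S)=w(S,I\setminus S),\qquad \wit_I(S)=\sum_{i\in S}\,\sum_{j\in I\setminus S}\,\sum_{l\in I}w_{ijl}.
\]
We call $I$ {\em solid} if $\wit_I(S)>\frac{\gamma}{3}\cut_I(S)$ for all non-empty $S\subsetneq I$. That is, every cut of $I$ is crossed by trust, and a fair part of that trust is witnessed from within $I$. We call $I$ {\em mixing} if all $v_i$ are positive and all eigenvalues of $K=(w_{ij}/v_i)_{i,j\in I}$, apart from one copy of $1$, lie in $[-\sigma,\sigma]$.

The definition of solidity allows the trust across a cut to be arbitrarily small. Under the triad rule it cannot be.

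\begin{lemma}
\label{lem:solid}
Every solid set $I$ with $w(I,I)>0$ is mixing.
\end{lemma}

\begin{lemma}
\label{lem:partition}
$H$ has a partition into solid sets $I$ with $\sum_I w(I,H\setminus I)\le 2\Delta$.
\end{lemma}

\begin{lemma}
\label{lem:intact}
Let $I$ be mixing, $\emptyset\ne J\subseteq I$ and $\delta>\sigma$. If $w(i,J)\ge(\frac23+\delta)d_i$ for all $i\in J$, then $J$ is intact.
\end{lemma}

\begin{theorem}
\label{th:sound}
If all honest nodes comply, there are disjoint intact sets $J_1,\dots,J_m$, with $m\ge0$, such that
\[
d\Big(H\setminus\bigcup_a J_a\Big)\le\frac{25}{\eps}\,d(\Hex)+\frac{100}{\eps^2}\,\Delta
\qquad\text{and}\qquad
\sum_{a\ne b}w(J_a,J_b)\le 2\Delta .
\]
Moreover, $\Delta\le d(\Hex)+6\lambda^2\,w(H,B)$.
\end{theorem}

The honest nodes thus form communities that cannot be forked, and two communities can disagree only if little trust runs between them. Errors of judgement do not cascade, since the loss is linear in $d(\Hex)$ and $\Delta$ with constants independent of the network. If no node is overexposed, then $\Delta\le 2\lambda^2d(H)$. In that case the communities contain all but an $\eps^2$ fraction of the honest weight, with no assumption on witnesses. With such an assumption the guarantee is exact.

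\begin{corollary}
\label{cor:exact}
Suppose that all honest nodes comply, none is overexposed, and no pair is unwitnessed. Then every connected component of $H$ is intact. If $H$ is connected, the BTN is weakly safe and $H$ is a quorum.
\end{corollary}

Connectivity cannot be dispensed with, because no local test distinguishes a network from two disjoint copies of it. The next example shows that the corollary also needs its assumption on witnesses.

\begin{example}
Let $H$ consist of two disjoint sets $H_1,H_2$ of nine nodes each, and let $B=\set{b}$. Each node of $H_a$ declares weight $1$ on all pairs from $H_a\cup\set{b}$. Pick $i\in H_1$ and $j\in H_2$, and add $w_{ijb}=w_{ibj}=w_{jib}=w_{jbi}=\eta$. As $\eta\to0$, the non-trivial eigenvalues of $M_i$ and $M_j$ tend to $0$. For small $\eta>0$, all honest nodes comply, none is overexposed and $H$ is connected. Yet $H_1$ and $H_2$ are disjoint quora. The one relation between them is witnessed by $b$ alone.
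\end{example}

\subsection{Influence and the Power of Coalitions}

Suppose now that all nodes comply and that the network is connected. Then $N$ is solid, because $\wit_N=\cut_N$. By Lemma~\ref{lem:solid}, the powers of the matrix $(w_{ij}/d_i)$ converge to the matrix whose rows all equal
\[
\pi=(\pi_i)_{i\in N},\qquad \pi_i=d_i/d(N).
\]
We call $\pi_i$ the {\em limit influence} of $i$.\footnote{This is the measure of DeGroot \cite{degroot}. In \cite{bgh} the same limit is taken with Penrose--Banzhaf indices in place of voting weights. We make no claim about that variant. Claim 3 of Theorem~\ref{th:open} bounds the power of coalitions without reference to any index.} Now let an adversary inspect the network and corrupt nodes of its choice.

\begin{theorem}
\label{th:coalition}
Let all nodes of a connected BTN comply. Then let any set $B\subsetneq N$ become Byzantine, while the nodes of $H=N\setminus B$ keep their declarations.
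\begin{enumerate}[1)]
\item If no honest node is overexposed, then $H$ is intact.
\item If $\pi(B)\le\frac13-\eps$, then some intact set $J\subseteq H$ has $\pi(H\setminus J)\le 2\eps^2\pi(B)$.
\end{enumerate}
\end{theorem}

Under the triad rule, limit influence therefore plays the part of stake. The theorem also covers reconfiguration. If $B$ includes the nodes that are revising their declarations, then $J$ stays intact however, and in whatever order, they do so.

\subsection{Two Limits}

The first limit adapts the classical argument for the bound $n/3$.

\begin{proposition}
\label{prop:third}
For any assignment of winning coalitions to $n$ nodes, there is a set $B$ of at most $\lceil n/3\rceil$ nodes such that no intact subset of $N\setminus B$ has more than $n/2$ nodes.
\end{proposition}

The second explains why the rule asks for triads. It is a covering argument in the style of Angluin \cite{angluin}. A {\em test of radius $r$} is any test whose outcome at a node depends only on the trust sets and winning coalitions of the nodes within distance $r$, up to renaming of nodes.

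\begin{proposition}
\label{prop:cycles}
Let a connected BTN with mutual trust and $B=\emptyset$ pass a test of radius $r$ at every node. Suppose an edge $ij$ lies on a cycle, but on none of length at most $2r+2$, and that $N\setminus\set{j}\in\Win_i$ and $N\setminus\set{i}\in\Win_j$. Then some connected BTN with $B=\emptyset$ passes the test at every node and has two disjoint quora.
\end{proposition}

\section{Decentralisation and Open Membership}
\label{sec:open}

The triad rule would be of little use if it admitted only networks like Example~\ref{ex:complete}, or only networks that cannot change. This section builds an address space in which nodes occupy cells and trust the nodes whose cells meet their own. As the network grows, nodes move one at a time to smaller cells.

\subsection{Cells}

Let $k=\lceil 5/\lambda\rceil$ and let $p$ be the least prime with $p\ge k^2$. The address space $\Omega$ is the set of sequences $x=(x_1,x_2,\dots)$ over $\F_p$, with the uniform product measure $\mu$. Let $U_k$ be the group of upper triangular $k\times k$ matrices over $\F_p$ with ones on the diagonal. Its order is $p^{k(k-1)/2}$.

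For an integer $s$, the {\em $s$-blocks} are the intervals of positions $(s+mk,\,s+(m+1)k]$ with $m\in\mathbb Z$. A matrix $g\in U_k$ acts on $\Omega$ by multiplying every $s$-block, read as a column vector, by $g$. A block that includes non-positive positions is padded there, and the padding is discarded afterwards. Since $g$ is upper triangular, the padding has no effect on positive positions.

\begin{definition}
Let $G_s$ be the group generated by these maps and by the translations supported on positions greater than $s$. The orbits of $G_s$ are the {\em cells of level $s$}.
\end{definition}

Write $s^+=\max(s,0)$. A cell of level $s$ is in effect a word of length $s^+$, cut into blocks from the right and taken up to one simultaneous transformation of all blocks. It is a union of at most $|U_k|$ cylinders of length $s^+$. For $s\le0$ the only cell is $\Omega$. Note also that $G_{s+k}\subseteq G_s$.

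Within a cell, nearby levels that differ modulo $k$ are almost independent. Below, a subscript $c$ means that $x$ is drawn from $\mu$ conditioned on $c$.

\begin{lemma}
\label{lem:cells}
Let $s\not\equiv t\pmod k$.
\begin{enumerate}[1)]
\item Let $c$ be a cell of level $r$, where $s,t\le r+k$. If $F,F':\Omega\to\mathbb R$ are constant on the cells of levels $s$ and $t$ respectively, then
\[
|\Cov_c(F,F')|\le p^{-1/2}\sqrt{\Var_c(F)\,\Var_c(F')}.
\]
\item A set that is both a union of cells of level $s$ and a union of cells of level $t$ is $\emptyset$ or $\Omega$.
\end{enumerate}
\end{lemma}

\subsection{Placements}

\begin{definition}
A {\em placement} gives each node $i$ a level $r_i$ and a cell $c_i$ of that level. Nodes may share a cell. The declarations of the placement are
\begin{equation}
w_{ijl}=\frac{\mu(c_i\cap c_j\cap c_l)}{\mu(c_i)\,\mu(c_j)\,\mu(c_l)}. \label{eq:weights}
\end{equation}
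Put $\chi_i=\mathbf 1_{c_i}/\mu(c_i)$. The {\em density} of level $r$ is the function $\rho_r=\sum_{i:\,r_i=r}\chi_i$. The placement is {\em even with base $s$} if all levels lie in $[s,s+k]$ and, everywhere on $\Omega$,
\[
\rho_r\le\Big(1+\frac1k\Big)\frac nk\ \text{ for } s\le r\le s+k,
\qquad
\rho_r\ge\Big(1-\frac1k\Big)\frac nk\ \text{ for } s<r<s+k .
\]
\end{definition}

\begin{lemma}
\label{lem:even}
In an even placement with base $s$, all nodes comply and the network is connected. Each node $i$ has $|n\pi_i-1|\le\eps$ and $|T_i|\le 2np^{k^2-s}$.
\end{lemma}

Two features make the construction open. The weight \eqref{eq:weights} depends on three cells and on nothing else, so a node that arrives, leaves or moves affects only its own trustees. And evenness sets no lower bound on the two outer levels. Level $s$ can therefore be emptied into level $s+k$ one node at a time, with all nodes complying throughout.

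\subsection{Arrivals and Departures}

Number the nodes $0,\dots,n-1$ and put $s_i=\lfloor\log_p(n+i)\rfloor-k-2$. The level $r_i$ of node $i$ is the integer in $[s_i,s_i+k)$ that is congruent to $i$ modulo $k$. Its cell is the one containing the sequences that start with the last $r_i^+$ base-$p$ digits of $\lfloor i/k\rfloor$, padded with zeros if necessary. Let $\T_n$ be the resulting BTN.

\begin{theorem}
\label{th:open}
Let $D=2p^{k^2+k+3}$, which depends only on $\eps$ and $\gamma$. For every $n\ge1$:
\begin{enumerate}[1)]
\item $\T_n$ is connected and all its nodes comply with the triad rule.
\item Each node trusts, and is trusted by, at most $D$ nodes. Its limit influence lies between $(1-\eps)/n$ and $(1+\eps)/n$.
\item If any set $B$ of at most $(\frac13-2\eps)n$ nodes becomes Byzantine, then a single intact set contains all but at most $\eps|B|$ of the other nodes.
\item When a node arrives, $\T_n$ can be turned into $\T_{n+1}$ by changing at most $3D$ declarations. When any node leaves $\T_{n+1}$, the rest can be turned into a copy of $\T_n$ by changing at most $5D$ declarations.
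\end{enumerate}
\end{theorem}

Compare this with the problem studied in \cite{bgh}, where deciding whether one change preserves quorum intersection is coNP-complete. Here a change of membership is validated by a constant number of nodes, each with a constant number of arithmetic operations. A newcomer needs the cooperation of existing members, as \cite{florian} leads one to expect, but only of constantly many. The numbering serves only to find compliant declarations. Theorems~\ref{th:sound} and~\ref{th:coalition} do not depend on how declarations were found.

With logarithmic trust sets, nodes can instead choose their addresses independently.

\begin{theorem}
\label{th:random}
Let $n\ge2$ and $s\ge-k$ be integers with $n\ge 24k^3p^{s+k}\ln n$, and fix $B$ with $|B|\le(\frac13-2\eps)n$. Give each node $i$, honest or not, an independent uniform residue $a_i$ modulo $k$ and address $x^i\in\Omega$. Node $i$ picks $s_i\in\set{s,s+1}$ and occupies the cell of $x^i$ whose level lies in $[s_i,s_i+k)$ and is congruent to $a_i$. Honest nodes declare according to \eqref{eq:weights}. With probability at least $1-n^{-3}$, for all choices of the $s_i$, the placement is even and $H$ is intact.
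\end{theorem}

For the largest admissible $s$, Lemma~\ref{lem:even} gives $|T_i|=O(\log n)$. The freedom in $s_i$ means that nodes need only roughly agree on the size of the network.

\section{Conclusions}
\label{sec:concl}

The intractability of quorum intersection does not force an open quorum system to centralise. With mutual weighted trust, a check on a node's own trustees reduces safety to connectivity, under local assumptions on faults. The check is compatible with constant trust sets, nearly equal influence, resilience close to one third and membership changes of constant cost.

Several matters remain open. Our bound $D$ is $\exp(O(k^2\log k))$ with $k=O(1/(\gamma\eps^2))$, far beyond practical use. The constructions tell nodes whom to trust, and we do not know how close existing trust relations come to compliance. We have bounded the changes that an arrival requires, but have not given a Byzantine-tolerant protocol for maintaining the numbering, enforcing random addresses or discovering trustees. Finally, it would be valuable to have a comparable rule for trust that is not mutual.

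\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:sound}}

For a given $I\subseteq H$, we use the inner product $\langle f,g\rangle=\sum_{i\in I}v_if_ig_i$, and take means and medians with respect to $v$. By \eqref{eq:recip}, $w_{ijl}$ is symmetric in all three indices on $H^3$, and $K$ is self-adjoint. If $I$ is mixing, $X\subseteq I$ and $\delta>0$, Chebyshev's inequality gives
\begin{equation}
v\Big(\Big\{i\in I\ \Big|\ (K\mathbf 1_X)_i>\frac{v(X)}{v(I)}+\delta\Big\}\Big)\le\frac{\sigma^2}{\delta^2}\,v(X). \label{eq:cheb}
\end{equation}

\subsubsection{Lemma~\ref{lem:solid}}

\begin{proof}
The case $|I|=1$ is trivial, so let $|I|\ge2$ and put $\theta=\gamma/3$. Every cut of $I$ has positive weight. Hence all $v_i$ are positive, and so is
\[
\alpha=\min\set{\cut_I(S)/v(S)\mid \emptyset\ne S\subseteq I,\ v(S)\le v(I)/2}.
\]
Sums over $i,j$ range over ordered pairs in $I$ with $w_{ij}>0$. For such pairs let $h_{ij}=\sum_{l\in I}w_{ijl}/w_{ij}$, so that $h_{ij}=h_{ji}$.

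\smallskip\noindent\fbox{Smoothing}
Let $f:I\to\mathbb R$, $u=Kf$ and $V(f)=\sum_{i,j}w_{ij}(f_j-u_i)^2$. We claim that
\begin{equation}
\sum_{i,j}w_{ij}h_{ij}^2(u_i-u_j)^2\le4\lambda^2V(f). \label{eq:smooth}
\end{equation}
Fix $i\in I$. Define $g$ on $T_i$ by $g_l=f_l-u_i$ for $l\in I$, and $g_l=0$ otherwise. Then $\sum_lw_{il}g_l=0$. For $j\in I\cap T_i$ we have $(M_ig)_j=a_{ij}-h_{ij}u_i$, where $a_{ij}=\sum_{l\in I}w_{ijl}f_l/w_{ij}$. So (R2) gives
\[
\sum_{j\in I\cap T_i}w_{ij}(a_{ij}-h_{ij}u_i)^2\le\lambda^2\sum_{l\in I}w_{il}(f_l-u_i)^2 .
\]
Since $a_{ij}=a_{ji}$, we have $h_{ij}(u_i-u_j)=(a_{ji}-h_{ji}u_j)-(a_{ij}-h_{ij}u_i)$. Summing over $i$ and using $(x-y)^2\le2x^2+2y^2$ proves \eqref{eq:smooth}.

As $u_i$ is the weighted mean of $f$ seen from $i$, replacing it by another number in $V(f)$ cannot decrease the sum. Replacing it by $0$, or by $f_i$, gives
\begin{equation}
V(f)\le\|f\|^2,\qquad V(\mathbf 1_S)\le2\,\cut_I(S). \label{eq:V}
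\end{equation}

\smallskip\noindent\fbox{Level sets}
For any $\phi:I\to\mathbb R$ with median $m$, solidity gives
\begin{equation}
\sum_{i,j}w_{ij}h_{ij}|\phi_i-\phi_j|
=2\int_{\mathbb R}\wit_I(\set{\phi>\tau})\,d\tau
\ge2\theta\alpha\sum_iv_i|\phi_i-m|. \label{eq:coarea}
\end{equation}
Here we used that the integral of $\min(v(\set{\phi>\tau}),v(\set{\phi\le\tau}))$ is $\sum_iv_i|\phi_i-m|$.

\smallskip\noindent\fbox{$\alpha\ge1/4$}
Let $S$ attain $\alpha$. Put $\kappa=\cut_I(S)=\alpha v(S)$, $f=\mathbf 1_S$ and $u=Kf$, so that $\sum_iv_i|u_i-f_i|=2\kappa$. Let $\phi_i$ be $3u_i-1$ truncated to $[0,1]$, and let $m$ be a median of $\phi$. Since $|\phi_i-f_i|\le\frac32|u_i-f_i|$, we have $\sum_iv_i|\phi_i-f_i|\le3\kappa$.

If $\phi_i\ne f_i$ then $|u_i-f_i|>1/3$, so such nodes have total $v$-weight at most $6\kappa$. A pair with $\phi_i\ne\phi_j$ contains such a node or crosses the cut. These pairs therefore have total weight at most $12\kappa+2\kappa$. By Cauchy--Schwarz, \eqref{eq:smooth} and \eqref{eq:V},
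\[
\sum_{i,j}w_{ij}h_{ij}|\phi_i-\phi_j|\le3\sqrt{8\lambda^2\kappa}\,\sqrt{14\kappa}\le32\lambda\kappa .
\]
With \eqref{eq:coarea} this yields $\sum_iv_i|\phi_i-m|\le(16\lambda/\theta)\,v(S)$. As $v(S)\le v(I\setminus S)$,
\[
v(S)\le\sum_iv_i|f_i-m|\le(3\alpha+16\lambda/\theta)\,v(S).
\]
Since $16\lambda/\theta\le1/4$, we obtain $\alpha\ge1/4$.

\smallskip\noindent\fbox{Eigenvalues}
Let $f$ have mean zero, let $u=Kf$ and let $m$ be a median of $u$. The function $\phi=(u-m)|u-m|$ has median $0$, and
\[
|\phi_i-\phi_j|\le|u_i-u_j|\,\big(|u_i-m|+|u_j-m|\big).
\]
By \eqref{eq:coarea}, Cauchy--Schwarz, \eqref{eq:smooth} and \eqref{eq:V},
\[
2\theta\alpha\|u-m\|^2\le2\lambda\|f\|\cdot2\|u-m\| .
\]
Since $u$ has mean zero, $\|u\|\le\|u-m\|\le(8\lambda/\theta)\|f\|=0.24\,\eps^2\|f\|\le\sigma\|f\|$. \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:partition}}

\begin{proof}
For $I\subseteq H$ define
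\[
\Phi(I)=\sum_{i,j\in I,\ i\ne j}\max\Big(0,\ w_{ij}-\frac1\gamma\sum_{l\in I}w_{ijl}\Big).
\]
Then $\Phi\ge0$ and $\Phi(H)\le\Delta$. Start with the single part $H$. While some part $I$ is not solid, split it into non-empty sets $S$ and $S'$ with $\wit_I(S)\le\frac\gamma3\cut_I(S)$. The process ends, because singletons are solid.

Consider one split. The pairs that it separates contributed at least $2\cut_I(S)-2\wit_I(S)/\gamma$ to $\Phi(I)$. The other pairs lose their witnesses on the opposite side. This raises their total contribution by at most
\[
\frac1\gamma\Big(\sum_{i,j\in S,\ l\in S'}w_{ijl}+\sum_{i,j\in S',\ l\in S}w_{ijl}\Big)=\frac{\wit_I(S)}\gamma ,
\]
where the equality uses the symmetry of $w_{ijl}$. Hence
\[
\Phi(I)-\Phi(S)-\Phi(S')\ge2\cut_I(S)-3\wit_I(S)/\gamma\ge\cut_I(S).
\]
The cuts made during the process thus have total weight at most $\Delta$. Each is counted twice in $\sum_Iw(I,H\setminus I)$. \qed
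\end{proof}

\subsubsection{Lemma~\ref{lem:intact}}

\begin{proof}
Clearly $J$ is a quorum. Suppose $S_1,S_2$ violate Definition~\ref{def:intact}. Each $i\in S_1$ has $w(i,J\setminus S_1)\le d_i/3$. So $w(i,S_1)\ge(\frac13+\delta)d_i$ and $w(i,S_2)\le d_i/3$. The same holds with $S_1$ and $S_2$ exchanged. As $d_i\ge v_i$, we get
\[
w(S_a,S_a)\ge w(S_1,S_2)+\delta\,v(S_a)\qquad(a=1,2).
\]
Choose $x,y>0$ such that $f=x\mathbf 1_{S_1}-y\mathbf 1_{S_2}$ has mean zero. Then
\[
\langle f,Kf\rangle\ge(x-y)^2w(S_1,S_2)+\delta\|f\|^2>\sigma\|f\|^2,
\]
which is impossible because $I$ is mixing. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:sound}}

\begin{proof}
Take the partition of Lemma~\ref{lem:partition}. For each part $I$ let
\[
Z_I=\set{i\in I\mid v_i<(\tfrac23+\tfrac\eps2)d_i}.
\]
A node of $Z_I$ that is not overexposed has $w(i,H\setminus I)>\eps d_i/2$. Therefore
\begin{equation}
\sum_Id(Z_I)\le d(\Hex)+4\Delta/\eps. \label{eq:Z}
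\end{equation}
From each part we discard nodes of $d$-weight at most $25\,d(Z_I)/\eps$, so that the rest is empty or intact. Together with \eqref{eq:Z} and Lemma~\ref{lem:partition}, this proves the two displayed bounds. Write $Z=Z_I$, and note that $d_i\le\frac32v_i$ on $I\setminus Z$.

\smallskip\noindent\fbox{$v(Z)\ge\eps v(I)/16$}
Discard all of $I$. We have $d(I)\le d(Z)+\frac32v(I)\le25\,d(Z)/\eps$.

\smallskip\noindent\fbox{$v(Z)<\eps v(I)/16$}
Here $v(I)>0$, so $I$ is mixing by Lemma~\ref{lem:solid}. Define an increasing sequence by $X_0=Z$ and
\[
X_{t+1}=Z\cup\set{i\in I\mid (K\mathbf 1_{X_t})_i>\eps/4}.
\]
If $v(X_t)\le2v(Z)$, then $v(X_t)/v(I)\le\eps/8$. So \eqref{eq:cheb} with $\delta=\eps/8$ gives $v(X_{t+1})\le v(Z)+4\eps^2v(X_t)\le2v(Z)$. The limit $X$ thus has $v(X)\le2v(Z)<v(I)$, and $d(X)\le d(Z)+\frac32v(Z)\le\frac52d(Z)$. Discard $X$. Each node $i$ of $J=I\setminus X$ has
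\[
w(i,J)\ge(1-\tfrac\eps4)(\tfrac23+\tfrac\eps2)d_i\ge(\tfrac23+\tfrac\eps4)d_i ,
\]
so $J$ is intact by Lemma~\ref{lem:intact}.

\smallskip\noindent\fbox{Bound on $\Delta$}
Pairs $(i,j)$ with $i\in\Hex$ contribute at most $d(\Hex)$. Let $i\in H\setminus\Hex$ and $h=w(i,H)/d_i\ge2/3$. Applying (R2) to $\mathbf 1_H-h$ gives
\[
\sum_{j\in T_i}w_{ij}\big((M_i\mathbf 1_H)_j-h\big)^2\le\lambda^2h(1-h)d_i .
\]
If $(i,j)$ is unwitnessed, then $(M_i\mathbf 1_H)_j<\gamma\le h/2$. These $j$ therefore have total weight at most $4\lambda^2(1-h)d_i/h\le6\lambda^2w(i,B)$. Summing over $i$ completes the proof. \qed
\end{proof}

\subsubsection{Corollary~\ref{cor:exact}}

\begin{proof}
Here $d(\Hex)=\Delta=0$. The sets $J_a$ of Theorem~\ref{th:sound} cover $H$ and no trust runs between them, so each is a union of components. Two components inside one $J_a$ would violate Definition~\ref{def:intact}. \qed
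\end{proof}

\subsubsection{Theorem~\ref{th:coalition}}

\begin{proof}
Intactness depends only on the declarations of the members of a set. We may therefore establish it in the network before corruption, where $I=N$ is mixing and $v=d$. Claim 1 is Lemma~\ref{lem:intact} with $J=N\setminus B$ and $\delta=\eps$.

For claim 2, let $X_0=B$ and $X_{t+1}=B\cup\set{i\mid(K\mathbf 1_{X_t})_i>\frac13-\frac\eps2}$. This sequence is increasing. Suppose $\pi(X_t\setminus B)\le2\eps^2\pi(B)$. Then $\pi(X_t)\le\frac13-\frac{3\eps}4$, and \eqref{eq:cheb} with $\delta=\eps/4$ gives
\[
\pi(X_{t+1}\setminus B)\le\eps^2\pi(X_t)\le2\eps^2\pi(B).
\]
So the limit $X$ satisfies the same bound. The set $J=N\setminus X$ is non-empty, and its nodes have $w(i,J)\ge(\frac23+\frac\eps2)d_i$. It is intact by Lemma~\ref{lem:intact}. \qed
\end{proof}

\subsubsection{Proposition~\ref{prop:third}}

\begin{proof}
Split $N$ into sets $B_1,B_2,B_3$ of size at most $\lceil n/3\rceil$. Suppose each $N\setminus B_a$ contains an intact set $J_a$ of more than $n/2$ nodes. Then $S_1=J_1\cap J_3$ and $S_2=J_2\cap J_3$ are non-empty. They are disjoint, because the $B_a$ cover $N$. For $a=1,2$, the set $S_a\cup(N\setminus J_3)$ contains the quorum $J_a$, so it wins for all nodes of $S_a$. Hence $J_3$ is not intact, a contradiction. \qed
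\end{proof}

\subsubsection{Proposition~\ref{prop:cycles}}

\begin{proof}
Take two copies of the network. In each copy, let $i$ trust the other copy of $j$ in place of its own, and let $j$ trust the other copy of $i$. The result is connected, because $ij$ lies on a cycle. Each copy is a quorum, because $i$ and $j$ can do without each other.

The projection to the original network maps trust sets bijectively to trust sets and respects winning coalitions. It is injective on each ball of radius $r+1$. Otherwise a path of length at most $2r+2$ would join the two copies of some node. Its projection would be a closed walk using $ij$ an odd number of times, and would contain a cycle through $ij$ of length at most $2r+2$. So each node has the same view as its projection, and passes the test. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:open}}

\subsubsection{Lemma~\ref{lem:cells}}

\begin{proof}
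\fbox{Claim 1}
Since $G_{s+k}\subseteq G_s$, we may increase $s$ and $t$ by multiples of $k$. By symmetry we may thus assume $r<s<t\le r+k$. Then $F$, $F'$ and membership in $c$ depend only on the positions up to $r+k$, and we ignore all later positions.

Index the rows and columns of $U_{k+1}$ by $(r,r+k]\cup\set{\infty}$. Let $\left(\begin{smallmatrix}g&z\\0&1\end{smallmatrix}\right)\in U_{k+1}$ act by multiplying each $r$-block by $g$ and then adding $z$ to the block $(r,r+k]$. As before, non-positive positions are discarded. The cell $c$ is one orbit of this action. So a uniform element of $U_{k+1}$ sends a fixed $x^0\in c$ to a uniform point of $c$.

Split the indices into the non-empty sets
\[
A_1=(r,s],\qquad A_2=(s,t],\qquad A_3=(t,r+k]\cup\set{\infty}.
\]
Suppose an element of $U_{k+1}$ vanishes on $A_1\times(A_2\cup A_3)$. Then $g=\mathrm{diag}(g_1,g_2)$, split at position $s$, and $z$ is supported beyond $s$. Multiplying all $r$-blocks by $\mathrm{diag}(g_1,g_2)$ is the same as multiplying all $s$-blocks by $\mathrm{diag}(g_2,g_1)$. The element therefore acts as a member of $G_s$, and preserves $F$. In the same way, an element that vanishes on $(A_1\cup A_2)\times A_3$ preserves $F'$.

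Every element of $U_{k+1}$ is uniquely a product $g_0\,h(X,Y,Z)$, where $g_0$ is block diagonal with respect to $A_1,A_2,A_3$ and
\[
h(X,Y,Z)=\begin{pmatrix}\mathrm{Id}&X&Z\\0&\mathrm{Id}&Y\\0&0&\mathrm{Id}\end{pmatrix}.
\]
The factor $g_0$ preserves both functions. So the joint law of $(F,F')$ on $c$ is that of their values at $h(X,Y,Z)x^0$, for independent uniform matrices $X,Y,Z$. Now
\begin{align*}
h(0,-Y,0)\,h(X,Y,Z)&=h(X,0,Z),\\
h(-X,0,0)\,h(X,Y,Z)&=h(0,Y,Z-XY),
\end{align*}
where $h(0,-Y,0)$ preserves $F$ and $h(-X,0,0)$ preserves $F'$. The two values therefore have the forms $\phi(X,Z)$ and $\psi(Y,Z-XY)$.

Let $\omega=\exp(2\pi\sqrt{-1}/p)$, and write $\xi\cdot Z=\sum_{a,b}\xi_{ab}Z_{ab}$. Expand $\phi(X,Z)=\sum_\xi\phi_\xi(X)\omega^{\xi\cdot Z}$, and $\psi$ likewise. Averaging over $Z$ gives
\[
\E_c[FF']=\sum_\xi\E_{X,Y}\big[\phi_\xi(X)\,\overline{\psi_\xi(Y)}\,\omega^{\xi\cdot XY}\big].
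\]
The term $\xi=0$ equals $\E_c[F]\,\E_c[F']$. For $\xi\ne0$, pick an entry $\xi_{ab}\ne0$ and any $m\in A_2$. Fix all entries of $X$ and $Y$ except $X_{am}$ and $Y_{mb}$. Then $\xi\cdot XY$ is $\xi_{ab}X_{am}Y_{mb}$ plus an affine function of these two entries. By Parseval's identity, any $f,f':\F_p\to\mathbb C$ satisfy
\[
\big|\E_{x,y}[f(x)f'(y)\,\omega^{\xi_{ab}xy}]\big|\le p^{-1/2}\sqrt{\E|f|^2\,\E|f'|^2}.
\]
Averaging over the fixed entries and using Cauchy--Schwarz, the term of $\xi$ has modulus at most $p^{-1/2}(\E|\phi_\xi|^2\,\E|\psi_\xi|^2)^{1/2}$. Finally, $\sum_{\xi\ne0}\E|\phi_\xi|^2\le\Var_c(F)$, and similarly for $\psi$. One more use of Cauchy--Schwarz proves the claim.

\smallskip\noindent\fbox{Claim 2}
Such a set is invariant under $G_s$ and $G_t$. Let $e_m$ be the $m$-th unit sequence. The set is invariant under translation by $e_m$ for $m>s^+$. Suppose it is invariant under translation by $e_{m+1}$, where $m\ge1$. One of $s,t$ is not congruent to $m$, and for that level the positions $m$ and $m+1$ lie in one block. The corresponding group contains a linear map that sends $e_{m+1}$ to $e_m+e_{m+1}$. By conjugation, the set is invariant under translation by $e_m+e_{m+1}$, and hence by $e_m$. By downward induction this holds for all $m\ge1$. Membership in the set depends on finitely many positions, so the set is $\emptyset$ or $\Omega$. \qed
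\end{proof}

\subsubsection{Lemma~\ref{lem:even}}

\begin{proof}
Let $\rho=\sum_r\rho_r$. Evenness gives
\begin{equation}
(1-1/k)^2\,n\le\rho\le(1+1/k)^2\,n. \label{eq:rho}
\end{equation}
As $k\ge10$, it follows that $\rho\le2n$ and $3\rho_r\le(5/k)\rho\le\lambda\rho$. Fix a node $i$ and let $c=c_i$. By \eqref{eq:weights},
\begin{equation}
w_{ijl}=\E_c[\chi_j\chi_l],\qquad w_{ij}=\E_c[\chi_j\rho],\qquad d_i=\E_c[\rho^2]. \label{eq:moments}
\end{equation}
In particular, $j\in T_i$ if and only if $c_j$ meets $c_i$.

\smallskip\noindent\fbox{Compliance}
(R1) holds because \eqref{eq:weights} is symmetric. For $f:T_i\to\mathbb R$, put $F_r=\sum_{j\in T_i:\,r_j=r}f_j\chi_j$ and $F=\sum_rF_r$. Then $\sum_{j,l}w_{ijl}f_jf_l=\E_c[F^2]$, so $M_i$ has no negative eigenvalue.

Suppose $f$ lies in the hyperplane $\E_c[F]=0$. All levels are at most $r_i+k$, and each is congruent to at most one other level in $[s,s+k]$. Apply Lemma~\ref{lem:cells} to pairs of levels that are not congruent, and Cauchy--Schwarz to the remaining pairs. This gives
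\[
\E_c[F^2]=\sum_{r,r'}\Cov_c(F_r,F_{r'})\le(2+kp^{-1/2})\sum_r\Var_c(F_r)\le3\sum_r\E_c[F_r^2].
\]
By Cauchy--Schwarz again, $F_r^2\le\rho_r\sum_{j\in T_i:\,r_j=r}f_j^2\chi_j$ pointwise. Hence
\[
\E_c[F^2]\le\lambda\sum_jf_j^2\,\E_c[\chi_j\rho]=\lambda\sum_jw_{ij}f_j^2 .
\]
By the Courant--Fischer theorem, the second eigenvalue of $M_i$ is at most $\lambda$.

\smallskip\noindent\fbox{Connectivity}
Let $W$ be the union of the cells of the nodes in one component. All cells of levels $s+1$ and $s+2$ are occupied, so each of them that meets $W$ lies in $W$. By Lemma~\ref{lem:cells}, $W=\Omega$. The cell of any node therefore meets $W$, and that node belongs to the component.

\smallskip\noindent\fbox{Influence}
By \eqref{eq:rho} and \eqref{eq:moments}, any two $d_i$ differ by a factor of at most $\big(\frac{k+1}{k-1}\big)^4$. This is at most $1+\eps$, because $k\ge1500/\eps^2$.

\smallskip\noindent\fbox{Trust sets}
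The cell $c_i$ is a union of at most $|U_k|p^k$ cylinders of length $(s+k)^+$. On such a cylinder each $\chi_j$ is constant, and is either $0$ or at least $p^s/|U_k|$. As $\rho\le2n$, the cylinder meets the cells of at most $2n|U_k|p^{-s}$ nodes. So $|T_i|\le2n|U_k|^2p^{k-s}=2np^{k^2-s}$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:open}}

\begin{proof}
Let $s=\lfloor\log_pn\rfloor-k-2$. Since $n\le n+i<2n$, each $s_i$ is $s$ or $s+1$. So all levels lie in $[s,s+k]$.

\smallskip\noindent\fbox{Claims 1 and 2}
If $n<p^3$, no level is positive and all cells equal $\Omega$. Then $\T_n$ is the network of Example~\ref{ex:complete}, and both claims hold.

Let $n\ge p^3$ and $r\in[s,s+k]$. Then $p^{r^+}\le n/p^2\le n/(2k^2)$. As $i$ runs over the nodes congruent to $r$, the number $\lfloor i/k\rfloor$ runs over $m$ consecutive integers, where $|m-n/k|\le1$. So the number of times that a given word of length $r^+$ occurs as its last digits is within $1$ of $m/p^{r^+}$. A cell made of $a$ such words has measure $a/p^{r^+}$. If all these nodes have level $r$, it follows that, everywhere on $\Omega$,
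\[
|\rho_r-n/k|\le1+p^{r^+}\le n/k^2 .
\]
This is the case for $s<r<s+k$. For $r=s$ and $r=s+k$, a subset of these nodes has level $r$, so the upper bound still holds. The placement is therefore even. As $np^{-s}<p^{k+3}$ and trust is mutual, Lemma~\ref{lem:even} gives both claims.

\smallskip\noindent\fbox{Claim 3}
We have $\pi(B)\le(1+\eps)(\frac13-2\eps)\le\frac13-\eps$. By Theorem~\ref{th:coalition} and claim 2, an intact set misses at most $2\eps^2\frac{1+\eps}{1-\eps}|B|\le\eps|B|$ honest nodes.

\smallskip\noindent\fbox{Claim 4}
When $n$ becomes $n+1$, a node $i<n$ can change its level or cell only if $n+1+i$ is a power of $p$. The interval $[n+1,2n]$ contains at most one such power. So an arrival, which receives the number $n$, moves at most one other node. When a node leaves $\T_{n+1}$, node $n$ takes over its number, unless node $n$ is the one leaving. At most two of the remaining nodes then move.

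By \eqref{eq:weights}, a node changes its declaration only if, before or after the change, it trusts a node that arrives, leaves or moves. This includes those nodes themselves, as $i\in T_i$. An arriving or leaving node accounts for at most $D$ declarations, and a moving node for at most $2D$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:random}}

\begin{proof}
Fix $A\in\set{N,H}$, a level $r\in[s,s+k]$ and a word of length $r^+$. Count the nodes $i\in A$ such that $a_i\equiv r$ and $x^i$ starts with this word. The count is binomial with mean $|A|/(kp^{r^+})\ge12k^2\ln n$. By Chernoff's bound, it differs from its mean by more than a $1/k$ fraction with probability at most $2n^{-4}$. There are at most $2(k+1)p^{s+k}\le n/2$ such counts. So with probability at least $1-n^{-3}$, none deviates that much.

Assume this event. For $s<r<s+k$, all nodes with $a_i\equiv r$ have level $r$, whatever the $s_i$. For $r=s$ and $r=s+k$, a subset of them does. Hence the placement of $N$ is even. So is the placement of $H$, viewed as a network of $|H|$ nodes, and $H$ is connected by Lemma~\ref{lem:even}.

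Let $\rho_H=\sum_{l\in H}\chi_l$. Applying \eqref{eq:rho} to both placements gives
\[
\frac{\rho_H}{\rho}\ge\Big(\frac{k-1}{k+1}\Big)^2\frac{|H|}{n}\ge(1-\eps)\big(\tfrac23+2\eps\big)\ge\tfrac23+\eps .
\]
By \eqref{eq:moments}, $\sum_{l\in H}w_{ijl}\ge(\frac23+\eps)w_{ij}$ for all $i\in H$ and $j\in N$. So no pair is unwitnessed. Summing over $j$ shows that no node is overexposed. The honest nodes satisfy \eqref{eq:recip} and (R2) by Lemma~\ref{lem:even}, and Corollary~\ref{cor:exact} shows that $H$ is intact. \qed
\end{proof}

\end{document}
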